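\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\bf\Large Telling McCulloch-Pitts brains\\\rule{0pt}{20pt}
from random functions without counting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
{\small Chv\'atal, Goldsmith, and Yang proved that $(2+\varepsilon)n$
random samples suffice to tell a McCulloch-Pitts system of $n$ neurons
from a random function in polynomial time. Their proof combines a count
of linearly separable dichotomies, a bound on the binomial tail, and an
estimate of the chance that two samples collide. We replace all three by
the computation of one expected value.}
\vspace{0.5cm}

The electrical activity of a healthy brain looks erratic, and Chv\'atal
and Goldsmith~\cite{CG} wondered if the classical model of McCulloch and
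Pitts~\cite{MP} could be made to look erratic as well. Chv\'atal,
Goldsmith, and Yang~\cite{CGY} showed that it cannot meet the
cryptographers' standard: the model yields no weak pseudorandom
functions. This note gives a simpler proof of their theorem. First we
recall the model.

Call $f:\{0,1\}^n\rightarrow\{0,1\}$ a {\em threshold function\/} if
there are a vector $w$ in ${\bf R}^n$ and a real $\theta$ such that
$f(x)=1$ precisely when $w\cdot x\ge\theta$. A {\em McCulloch-Pitts
dynamical system\/} is a mapping $\Phi:\{0,1\}^n\rightarrow\{0,1\}^n$
whose $n$ coordinates are threshold functions. A random mapping is {\em
weakly pseudorandom\/}~\cite{NR} if, informally, no efficient observer of
its values at random inputs can tell these values from independent random
strings. The theorem supplies such an observer.

\begin{thm}\label{thm.main}
Some deterministic algorithm, running in time polynomial in $m$ and $n$,
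accepts or rejects each sequence $(x^1,y^1,\ldots,x^m,y^m)$ of vectors in
$\{0,1\}^n$ and has the following two properties.
\begin{itemize}
\item[{\rm (i)}] It accepts whenever there is a McCulloch-Pitts dynamical
system $\Phi$ with $y^i=\Phi(x^i)$ for all $i$.
\item[{\rm (ii)}] For every positive $\varepsilon$ there is a positive
$\delta$, depending on $\varepsilon$ alone, such that if
$m\ge(2+\varepsilon)n$, if $x^1,\ldots,x^m$ are any fixed vectors, and if
$y^1,\ldots,y^m$ are independent and uniformly distributed, then it
accepts with probability at most $e^{-\delta n}$.
\end{itemize}
\end{thm}

\noindent In~\cite[Theorem 1]{CGY}, the inputs $x^i$ in (ii) are random
too; that statement follows from this one by averaging over the inputs.

The algorithm of~\cite{CGY} checks by linear programming whether one
output bit is consistent with a threshold function. Its analysis bounds
the number of linearly separable dichotomies by the theorem of
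Cover~\cite{Cov} and Winder~\cite{Win} (or, in a second version, by the
Sauer-Shelah Lemma and Radon's theorem), estimates the resulting binomial
sum by Hoeffding's inequality, and shows that repeated inputs are
unlikely. We keep the linear programming and drop the rest. If all $n$
output bits are checked, a variant mentioned in~\cite{CGY} and set aside
there as unnecessary, then it is enough that each random bit fail its
check with probability bounded away from zero. So weak a bound needs no
counting. When the check succeeds, all but $n+2$ of the $m$ labels can be
predicted from the other labels; but on average only half of $m$ coin
tosses can be predicted.

We quote two results. Khachiyan's theorem~\cite{Kha} says that solvability
of a system of linear inequalities with integer coefficients can be
decided deterministically in time polynomial in its binary length.
Carath\'eodory's theorem~\cite{Car} says that each point in the convex
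hull of a subset of ${\bf R}^d$ is a convex combination of at most $d+1$
of its points. We also use the point $v$ nearest to the origin in a
nonempty compact convex set $K$. This point is unique, and it satisfies
\begin{equation}\label{near}
v\cdot z\;\ge\; v\cdot v\qquad\text{for all $z$ in $K$,}
\end{equation}
since the derivative of $\lVert v+t(z-v)\rVert^2$ at $t=0$ cannot be
negative.

\begin{lem}\label{lem.main}
Let $a^1,\ldots,a^m$ be any vectors in ${\bf R}^d$, where $m>d+1$, and let
$s_1,\ldots,s_m$ be independent and uniformly distributed in $\{-1,1\}$.
Then the probability $p$ that the convex hull of $s_1a^1,\ldots,s_ma^m$
misses the origin satisfies
\[
p\;\le\;\frac{m}{2(m-d-1)}.
\]
\end{lem}

\noindent{\itshape Proof of Lemma~\ref{lem.main}. }
Write $z^i=s_ia^i$. Let $v$ be the point nearest to the origin in the
convex hull of all the $z^k$, and let $v^i$ be the point nearest to the
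origin in the convex hull of the $z^k$ with $k\ne i$. Say that $i$ is {\em
predicted\/} if $v^i\cdot z^i>0$. Reversing $s_i$ negates $z^i$ and leaves
$v^i$ alone, so $i$ is predicted with probability at most $1/2$. Hence the
expected number of predicted indices is at most $m/2$.

With probability $p$, we have $v\ne 0$. By Carath\'eodory's theorem, $v$
is a convex combination of at most $d+1$ of the $z^k$. Each index $i$ not
used in this combination has $v^i=v$, and so it is predicted by
\eqref{near}. Hence the expected number of predicted indices is at least
$p(m-d-1)$.
\hfill$\Box$\medskip

The ideas in this lemma have a history. That an optimal separating
hyperplane survives the deletion of any point outside its support is the
basis of the leave-one-out analysis of Vapnik and Chervonenkis~\cite{VC};
a general form of this kind of averaging is the sampling lemma of
G\"artner and Welzl~\cite{GW}. Closest to Lemma~\ref{lem.main} is a
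recurrence of Hayakawa, Lyons, and Oberhauser~\cite[Proposition 10 and
Lemma 12]{HLO} for independent and identically distributed points, which
yields a bound of the same form. They also work with the nearest point;
they assume general position, classify samples by the points supporting
it, and reach arbitrary distributions by perturbation. Reversing one sign
makes these steps unnecessary. What we claim is only this shortcut and its
use in proving Theorem~\ref{thm.main}.

\bigskip\noindent{\itshape Proof of Theorem~\ref{thm.main}. }
Let $a^i$ be the vector $(x^i,1)$ in ${\bf R}^{n+1}$, let $s_{ij}$ be $1$
or $-1$ according as the $j$-th bit of $y^i$ is $1$ or $0$, and let $K_j$
be the convex hull of $s_{1j}a^1,\ldots,s_{mj}a^m$. The algorithm accepts
if and only if none of $K_1,\ldots,K_n$ contains the origin. Since
$0\in K_j$ means that the system
\[
\textstyle{
\sum_{i=1}^m\lambda_is_{ij}a^i=0,\qquad \sum_{i=1}^m\lambda_i=1,\qquad
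\lambda_1,\ldots,\lambda_m\ge 0
}
\]
is solvable, Khachiyan's theorem makes the running time polynomial.

For (i), let $w$ and $\theta$ define the $j$-th coordinate of $\Phi$.
Lowering $\theta$ slightly, we may assume that $w\cdot x\ne\theta$
throughout $\{0,1\}^n$. Then $(w,-\theta)$ has a positive inner product
with every $s_{ij}a^i$, and so $0\notin K_j$.

For (ii), note that the $mn$ signs $s_{ij}$ are independent and uniform.
As the $a^i$ are fixed, the $n$ events $0\notin K_j$ are independent and
have a common probability $p$, and so the algorithm accepts with
probability $p^n$. It remains to bound $p$ by a constant less than $1$
that depends only on $\varepsilon$. If $n\ge 8/\varepsilon$, then
$(n+2)/m\le(1+\varepsilon/4)/(2+\varepsilon)$, and Lemma~\ref{lem.main}
with $d=n+1$ gives
\begin{equation}\label{large}
p\;\le\;\frac{m}{2(m-n-2)}\;\le\;\frac{4+2\varepsilon}{4+3\varepsilon}.
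\end{equation}
If $n<8/\varepsilon$, a crude bound will do. Since $m\ge 2n+1\ge n+2$,
there is a nontrivial relation $\sum_{i=1}^{n+2}c_ia^i=0$. With
probability at least $2^{-n-2}$, all its coefficients satisfy
$c_is_{ij}\ge 0$, in which case $\sum_i\lvert c_i\rvert s_{ij}a^i=0$ and
$0\in K_j$. Thus $p\le 1-2^{-2-8/\varepsilon}$. We define $\delta$ by
letting $e^{-\delta}$ be the larger of our two bounds on $p$.
\hfill$\Box$\medskip

The proof is now complete, but one may prefer to solve a single linear
program, as in~\cite{CGY}, rather than $n$ of them. The same argument
allows this. Let $q_m$ be the largest value of $p$ in Lemma~\ref{lem.main}
over all choices of $m$ vectors in ${\bf R}^{n+1}$. An index $i$ can be
predicted only if $v^i\ne 0$, so it is predicted with probability at most
$q_{m-1}/2$. For $m>n+2$, the proof of the lemma therefore gives
\[
q_m\;\le\;\frac{m}{2(m-n-2)}\,q_{m-1},
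\]
which is the counterpart of the recurrence in~\cite{HLO}. Suppose that
$m\ge(2+\varepsilon)n$ and $n\ge 16/\varepsilon$. At least
$\varepsilon n/2$ integers lie between $(2+\varepsilon/2)n$ and $m$, and
at each of them the factor in the recurrence is bounded by \eqref{large}
with $\varepsilon/2$ in place of $\varepsilon$. Hence
\[
q_m\;\le\;\left(\frac{8+2\varepsilon}{8+3\varepsilon}\right)^{\varepsilon n/2}.
\]
For smaller $n$, the crude bound $1-2^{-n-2}$ applies as before. So the
test of $K_1$ alone satisfies (i) and (ii), with a different $\delta$. In
particular, we recover the exponential bound of~\cite[Lemma 2]{CGY} on the
proportion of linearly separable dichotomies.

Like the original theorem, Theorem~\ref{thm.main} concerns an observer who
sees whole input vectors and can solve linear programs. It does not decide
the question left open in~\cite{CGY}, whether the trajectories of a
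McCulloch-Pitts system can look unpredictable to a weaker observer, such
as a neurologist reading an electroencephalogram.

\end{document}
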